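# Sharp Regret for Online Classification with a Costly Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent labels i.i.d. queries, and in each round either pays an expert or guesses without feedback. Suppose that the $N$ classes are convex polytopes in $[0,1]^d$ and that the query density is bounded above and below. Réveillard, Saketos, Proutiere and Combes (2025) obtained regret $O(\log^d T)$ in this model, and proved optimality for $d=1$. We show that for all $d,N\ge2$ the minimax regret is $\Theta((\log T/\log\log T)^d)$. The leading constant in our upper bound is determined by the number of flags of the cells and the covering density of the simplex. It does not involve the query density, and it is exactly optimal at every partition that leaves a label unused. For two labels, the minimax regret is determined up to a factor $1+o(1)$. When all labels are used, the same algorithm has regret $O(\log T)$, with a leading constant polynomial in $d$ and $N$. The upper and lower bounds extend to the sphere.

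---

A system that answers user queries can consult a human, but it learns nothing when it answers alone. Réveillard et al. (2025) model this as online classification with convex classes. Their Conservative Hull-based Classifier (CHC) guesses a label only inside the convex hull of the queries known to carry it. Their main theorem bounds its regret on the cube by
$$(\beta-\alpha)\frac Cc\,\frac{F(\mathcal C)}{(d+1)^{d-1}d!}\log^dT+O(\log^{d-1}T\,\log\log T).\tag{1}$$
Here $\beta-\alpha$ is the cost of a call, $C/c$ is the ratio of the density bounds, and $F(\mathcal C)$ is the total number of flags of the cells. The remainder depends on the shape of the cells. They show that the order $\log^dT$ is tight for CHC, but their lower bound for general algorithms is one-dimensional. *How much human intervention is unavoidable in higher dimensions?* We make three contributions.

**a. Algorithms** The Separation-based Classifier (SC) eliminates labels by linear programming and never errs. The Probing Hull-based Classifier (PHC) follows a fitted partition, tests it on a sparse family of small regions, and runs CHC only where a test fails.

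**b. Regret Upper Bounds** PHC improves (1) by a factor of order $(\log\log T)^d$ and removes $C/c$ from the leading term. Its remainder is uniform over all partitions. When every label is used, both algorithms have regret $O(\log T)$. For SC, this bound does not require $T$ to be exponential in $d$.

**c. Optimality** We prove a lower bound with the same leading constant as the bound for PHC. It holds for every polylogarithmic budget of mistakes, and it gives the minimax rate in every dimension.

## 1 RELATED WORK

**Disagreement-based learning.** The CAL algorithm (Cohn et al., 1994) requests a label whenever the consistent hypotheses disagree. For binary halfspaces and smooth binary models, a bounded disagreement coefficient gives logarithmic rates with target-dependent constants (Friedman, 2009; Hanneke, 2014). A logarithmic rate at a fixed partition is therefore not unexpected. Theorem 3.1 proves it for arbitrary convex partitions, with explicit polynomial constants. SC is essentially a refinement of CHC that Réveillard et al. mention in an appendix and do not analyze. Target-independent bounds are larger: Wiener et al. (2015) obtain label complexity $O(\log^d(1/\epsilon))$ for halfspaces under Gaussian mixtures.

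**Selective sampling.** Hanneke and Yang (2021) study the trade-off between mistakes and label requests for general VC classes. Hiding a class in a small cap is a standard source of lower bounds (Dasgupta, 2005; Diakonikolas et al., 2024), and Balcan et al. (2010) explain why verifying a classifier can cost more than finding it. Our lower bound uses this idea. Our tests are a streaming analogue of teaching sets (Hanneke, 2007). Har-Peled et al. (2019) and Sharma (2026) treat related questions for pools of unlabeled points. We know of no earlier determination of the minimax rate in the present model for $d\ge2$.

**Convex geometry.** We approximate caps by boxes in the spirit of Macbeath regions and economic cap coverings (Bárány and Larman, 1988). Sorting the caps of a polytope by flags goes back to Schütt (1991) and Bárány and Buchta (1993); see also Besau et al. (2018). The additional step here is to reduce the choice of expert calls to a covering problem for simplices.

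## 2 MODEL AND OBJECTIVES

### 2.1 Online Classification Problem

The space $\mathcal E$ is the cube $\mathcal I^d=[0,1]^d$ or the sphere $\mathcal S^{d-1}$. Its dimension is $D=d$ or $D=d-1$ respectively, and we assume $D\ge2$. Queries are drawn i.i.d. from an unknown law $\mu$ on $\mathcal E$.

In each round, the agent sees a query and chooses between two actions. She may call the expert, observe the label and earn $\alpha$. Or she may guess, observe nothing, and earn $\beta$ if right and $\gamma$ if wrong. We assume $\gamma\le\alpha<\beta$. She may use the horizon $T$, the label set $[N]$ and her whole history.

### 2.2 Regret

Let $C_T$ be the number of calls and $M_T$ the number of wrong guesses in $T$ rounds. The regret of an algorithm $\pi$ is
$$R_\pi(T)=(\beta-\alpha)\mathbb E[C_T]+(\beta-\gamma)\mathbb E[M_T].$$

### 2.3 Notation and Assumptions

We keep the assumptions behind (1), and allow labels to be unused.

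**Assumption 2.1.** The labels are given by a *partition* $\mathcal C=(\mathcal C_i)_{i\in I}$, with $I\subseteq[N]$. Its cells are $D$-dimensional convex polytopes that have disjoint interiors and cover $\mathcal E$. On the sphere they are spherical polytopes, each inside an open half-sphere.

**Assumption 2.2.** With $V$ the uniform probability measure on $\mathcal E$, we have $0<c\le d\mu/dV\le C<\infty$.

Let $\mathfrak P_N$ be the set of these partitions. A partition is *complete* if $I=[N]$. It is *consistent* if each expert-labeled query lies in the cell of its label. We put
$$\operatorname{dist}(\mathcal C,\mathcal C')=\sum_{i\ne j}V(\mathcal C_i\cap\mathcal C'_j).$$

A *flag* of a cell $P$ is a chain of faces of dimensions $0,\dots,D-1$, and $F(P)$ is the number of flags. Set $F(\mathcal C)=\sum_iF(\mathcal C_i)$ and $\Phi_N=\max_{\mathfrak P_N}F$. The maximum is finite because a cell has at most $N-1+2d$ facets.

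**Conic notation.** Put $m=D+1$ and identify the cube with $\{1\}\times\mathcal I^d$. In both settings, $\Omega=\{rq:r\in[0,1],\,q\in\mathcal E\}$ is a convex body in $\mathbb R^m$, and $1\le\|q\|_1\le m$ on $\mathcal E$. We identify a set $A\subseteq\mathcal E$ with $\{rq:r\in[0,1],\,q\in A\}$. Then $V$ is Lebesgue measure normalized by $V(\Omega)=1$, and a cell is the intersection of $\Omega$ with a pointed polyhedral cone.

For the analysis, we multiply each query by an independent radius of density $mr^{m-1}$. The resulting points have density in $[c,C]$ on $\Omega$. Our algorithms do not depend on the radii.

Any two cells are separated by a nonzero linear form. A cell equals the intersection of $\Omega$ with the halfspaces separating it from the others, since a point satisfying all these inequalities strictly lies in no other cell. A *cap* of a cell $P$ is a set $P\cap\{\ell\le0\}$ with $\ell\neq0$ linear.

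**Covering density.** For $u\in\mathbb R^D_+$ write $|u|=\sum_ju_j$, and let $S=\{u\in\mathbb R_+^D:|u|\le1\}$. Let $\nu(s)$ be the least number of translates of $S$ that cover $[0,s]^D$. Since $\nu(s')\le\lceil s'/s\rceil^D\nu(s)$,
$$\vartheta_D:=\inf_{s>0}\frac{\nu(s)}{D!\,s^D}=\lim_{s\to\infty}\frac{\nu(s)}{D!\,s^D}.\tag{2}$$
This is the translative covering density of the simplex. It is known that $1\le\vartheta_D=O(D\log D)$ (Rogers, 1957) and that $\vartheta_2=3/2$ (Januszewski, 2010).

We write $L=\log T$ and $\lambda=\log\log T$. For $\kappa>0$, let
$$\psi_\kappa(T)=\frac{\vartheta_D}{D!}\left(\frac{\log T}{\kappa\log\log T}\right)^D.$$
Unless stated otherwise, the symbols $O$, $o$ and $\asymp$ depend only on $D,N,c,C,\kappa$ and the rewards. In particular, they are uniform over partitions.

## 3 ALGORITHMS AND REGRET GUARANTEES

We first treat complete partitions with SC. We then present PHC, whose guarantee holds however small the cells are, and prove that it is optimal.

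### 3.1 Separation-based Classifier (SC)

Let $\mathcal Q_i$ be the set of all past queries with label $i$. Call $j$ *plausible* for $x$ if, for each $k\ne j$, some nonzero linear form is nonnegative on $\mathcal Q_j\cup\{x\}$ and nonpositive on $\mathcal Q_k$.

> **Algorithm 1 (SC).** For each query $x$:
> 1. If exactly one label is plausible for $x$, guess it. Otherwise call the expert.
> 2. Add $x$ to the set $\mathcal Q_i$ of the label obtained.

The true label is always plausible, so by induction SC never errs.

**Computational Complexity** A round requires $O(DN^2)$ linear programs in $m$ variables. To force a form to be nonzero, try fixing each of its coordinates to $\pm1$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, if $\mathcal C$ is complete, then for all $T\ge1$,*
$$R_{\rm SC}(T)\le14(\beta-\alpha)\frac Cc\,D^2N^2\left(N(1+\log T)+\sum_{i=1}^N\frac1{\mu(\mathcal C_i)}\right).$$

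The proof is in Appendix A.1. Wendel's theorem bounds the time needed to eliminate a wrong label at a given point. The Brunn–Minkowski inequality bounds the volume of the points where this time is long.

### 3.2 Probing Hull-based Classifier (PHC)

Fix $\kappa>0$. For large $T$, set
$$J=\lceil\lambda^3\rceil,\quad\rho=T^{1/J},\quad n_k=\lceil\rho^k\rceil,\quad\eta_k=L^{\kappa+3}\rho^{1-k},\quad\Lambda=\kappa\lambda-(D+4)\log\lambda.$$
Epoch $k\in[J]$ lasts $2n_k$ rounds, and the run stops at round $T$.

**Frames.** A flag of a cell $P$ gives a chain $G_0\subset\dots\subset G_D$ of faces of its cone, where $G_D$ is the whole cone. Let $z_j$ be the centroid of $G_j\cap\Omega$. The vectors $z_0,\dots,z_D$ generate a *flag cone*. The flag cones form the barycentric subdivision of $G_D$, so they cover it and have disjoint interiors.

A *frame* is a flag together with an index $r\in\{0,\dots,D\}$. Put $e_0=z_r$, and let $e_1,\dots,e_D$ be the other $z_j$ in order. Let $\delta=O(1)$ be the volume of the parallelepiped spanned by these vectors, and put $\omega(y)=\delta e^{-|y|}$. Finally, let
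$$U_0=\{0\le u_1\le\dots\le u_D\},\qquad U_r=U_0\cap\{u_1=0\}\quad(r\ge1).$$

**Probes.** Put $a=D+2$. Given a frame and $y\in\mathbb R_+^D$, define the convex set
$$B(y)=\Omega\cap\Big\{\xi\Big(e_0+\sum_{j=1}^Dw_je_j\Big):\ \xi>0,\ \ \frac{e^{-y_j}}{4a^4}<w_j<\frac{e^{-y_j}}{2a^4}\Big\}\subseteq P.$$
Tile $\mathbb R_+^D$ by cubes of side $\lambda\Lambda$. In epoch $k$, keep the cubes that meet
$$\{u\in U_r:\ \rho^{-k}\le\omega(u)\le L\eta_k\}.\tag{3}$$
Cover each kept cube by $\nu(\lambda)$ sets of the form $y-\Lambda S$, each of which meets it. The corresponding sets $B(y)$, over all frames of $P$, are the *probes* of $P$.

**Zones.** For a point $x=\xi(e_0+\sum_jw_je_j)$ of a probe, let
$$\Pi(x)=\frac1m\Big([0,1]e_0+\sum_j[0,w_j]e_j\Big),\qquad\Sigma(x)=\Pi(x)-\Pi(x),$$
$$Z(x)=\{x'\in\Omega:\ x'\in\|x'\|_1\,\rho^3\,\Sigma(x)\}.$$
If several probes contain $x$, use any one of them.

PHC uses two rules that never err. The *CHC rule* guesses $i$ if the query lies in the hull of the expert-labeled queries of label $i$, and calls the expert otherwise. The *CAL rule* calls $j$ *admissible* if the query lies in cell $j$ of some consistent partition. It guesses if only one label is admissible, and calls the expert otherwise.

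> **Algorithm 2 (PHC($\kappa$)).** Use the CAL rule in epoch 1. In each epoch $k\ge2$:
> 1. Choose a consistent partition $\mathcal P^k=(P_i)$ with the fewest flags, by a fixed measurable rule.
> 2. If $\mathcal P^k$ is complete and $V(P_i)\ge L\eta_k$ for all $i$, *switch*: use the CAL rule in all remaining rounds.
> 3. Otherwise, discard all earlier probes and zones, and activate the probes of every $P_i$. For each query $x$ of the epoch:
>    - If $x$ lies in an active probe of some $P_i$, call the expert and deactivate the probes containing $x$. If the label is $j\ne i$ and no zone $Z_{ij}$ is open, open $Z_{ij}=Z(x)$.
>    - Otherwise, if $x$ lies in an open zone, use the CHC rule.
>    - Otherwise, guess the label of $x$ in $\mathcal P^k$.

**Computational Complexity** Step 1 and the CAL rule search over partitions, and we claim no efficient implementation. PHC does not need to know $c$ or $C$.

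**Regret Analysis of PHC in Arbitrary Dimension** The following is our main result.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2:*

*(a) PHC($\kappa$) satisfies, uniformly over $\mathcal C\in\mathfrak P_N$,*
$$\mathbb E[C_T]\le(F(\mathcal C)+o(1))\,\psi_\kappa(T),\qquad\mathbb E[M_T]=O\!\left(\frac{\log^\kappa T}{(\log\log T)^{D+1}}\right).$$
*In particular, for $\kappa=D$,*
$$R_{\rm PHC}(T)\le(\beta-\alpha)\,\frac{\vartheta_DF(\mathcal C)+o(1)}{D!\,D^D}\left(\frac{\log T}{\log\log T}\right)^D.$$

*(b) For every fixed complete partition and every $\kappa>0$,*
$$\limsup_{T\to\infty}\frac{R_{\rm PHC}(T)}{\log T}\le14(\beta-\alpha)\frac Cc\,D^2N^3.$$

On the cube, the ratio of the leading term in (a) to that of (1) is at most $(c/C)(e\vartheta_d/d)(\log\log T)^{-d}$. On the sphere, (a) also removes the projection distortion factor of Réveillard et al., which can be arbitrarily large.

The proof is in Appendix A.2. The errors of $\mathcal P^k$ lie in at most $N^2$ caps. Each cap that matters contains a probe that is smaller by a factor $O(e^\Lambda)$, so it is found after $O(e^\Lambda)$ mistakes on average. A zone then encloses it. Running CHC in the zones is cheap, and it supplies the data needed to fit the next partition.

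### 3.3 Minimax Optimality of PHC

An unused label can be hidden in a small cap of any cell. An algorithm that makes few mistakes must search for it, and the next theorem gives the cost of that search. The algorithm may be randomized and may know $\mu$.

**Theorem 3.3.** *Fix $\kappa>0$, a law $\mu$ satisfying Assumption 2.2, and a partition $\mathcal C\in\mathfrak P_N$ that is not complete. Suppose that an algorithm satisfies $\sup_{\mathfrak P_N}\mathbb E[M_T]\le(\log T)^{\kappa+o(1)}$. Then, on $\mathcal C$,*
$$\liminf_{T\to\infty}\ \mathbb E[C_T]/\psi_\kappa(T)\ \ge\ F(\mathcal C).$$

Fix $\mu$, and let $R^\star_N(T)=\inf_\pi\sup_{\mathcal C\in\mathfrak P_N}R_\pi(T)$.

**Corollary 3.4.** *Under Assumption 2.2:*

*(a) If $\mathfrak P_{N-1}$ is nonempty, which on the cube means $N\ge2$, then*
$$\Phi_{N-1}-o(1)\le\frac{R_N^\star(T)}{(\beta-\alpha)\psi_D(T)}\le\Phi_N+o(1).$$
*Hence $R_N^\star(T)=\Theta((\log T/\log\log T)^D)$.*

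*(b) On the cube with two labels,*
$$R_2^\star(T)=(1+o(1))\,(\beta-\alpha)\,\vartheta_d\left(\frac{2\log T}{d\log\log T}\right)^d.$$

*(c) On the cube, the rate in (a) and the formula in (b) still hold if the supremum is restricted to Voronoi tessellations with $N$ distinct seeds in $\mathcal I^d$.*

For example, with two labels in the square, the minimax regret is asymptotic to $\frac32(\beta-\alpha)(\log T/\log\log T)^2$. Both results are proved in Appendix A.3.

## 4 CONCLUSION

In dimension $D\ge2$, the regret of CHC exceeds the minimax regret by a factor of order $(\log\log T)^D$. On a fixed complete partition, it exceeds the regret of SC by a factor of order at least $\log^{D-1}T$. The worst-case cost comes from checking that no small class has been missed.

We have not closed the gap between $\Phi_{N-1}$ and $\Phi_N$ for $N\ge3$. Nor do we settle the conjecture of Réveillard et al. that $C/c$ can be removed from the bound for CHC itself. Finally, our sharp constants are asymptotic for fixed $D$ and $N$, and attaining them efficiently remains open.

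## A PROOFS OF SECTION 3

### A.1 Proof of Theorem 3.1

Let $\mathcal C$ be complete. We may assume $N\ge2$. For $i\ne j$, choose a nonzero linear form $\ell_{ji}$ that is nonnegative on $\mathcal C_j$ and nonpositive on $\mathcal C_i$. For $x\in\Omega$, put
$$H_x(z)=\frac{Dz+x}{m},\qquad Y_{ji}(x)=\{z\in\mathcal C_j:\ell_{ji}(H_x(z))<0\},\qquad v_j(x)=\max_{i\ne j}V(Y_{ji}(x)).$$
The homothety $H_x$ maps $Y_{ji}(x)$ into $\Omega\setminus\mathcal C_j$. It multiplies volumes by $(1-1/m)^m\ge1/4$. Let $\bar v_j=V(\mathcal C_j)/(2DN)$ and $\zeta=7DN/c$.

**Lemma A.1.**

1. *If $0<v\le\bar v_j$, then $V\{x\in\Omega\setminus\mathcal C_j:v_j(x)\le v\}\le2DNv$.*
2. *For fixed $x$, the expected number of rounds in which $j$ is plausible for $x$ is at most $\zeta/v_j(x)$.*
3. *If $\operatorname{dist}(\mathcal C,\mathcal C')\le\eta$ and $x\in\mathcal C'_j$, then $v_j(x)\le4\eta$.*

*Proof of Theorem 3.1.* A call requires a wrong label to be plausible. Each query is independent of the past, so part 2 gives
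$$\mathbb E[C_T]\le\sum_j\int_{\Omega\setminus\mathcal C_j}\min\{T,\zeta/v_j\}\,d\mu.$$
By part 1 and the layer-cake formula,
$$\int_{\{v_j\le\bar v_j\}\setminus\mathcal C_j}\min\{T,\zeta/v_j\}\,d\mu\le2CDN\int_0^T\min\{\bar v_j,\zeta/s\}\,ds\le2CDN\zeta(1+\log T).\tag{4}$$
The region $\{v_j>\bar v_j\}$ contributes at most $\zeta/\bar v_j\le2CDN\zeta/\mu(\mathcal C_j)$. Summing over $j$ proves the theorem. ∎

*Proof of Lemma A.1.* (1) Choose $s_i>0$ such that $V(\mathcal C_j\cap\{\ell_{ji}<s_i\})=v$. Define the convex sets
$$K(\theta)=\{x\in\Omega:\ell_{ji}(x)\ge\theta s_i\text{ for all }i\ne j\}.$$
Then $K(0)=\mathcal C_j$ and $V(K(1))\ge V(\mathcal C_j)-Nv$. If $\ell_{ji}(x)<-Ds_i$, then $V(Y_{ji}(x))>v$. Hence $\{v_j\le v\}\subseteq K(-D)$.

Since $\frac DmK(1)+\frac1mK(-D)\subseteq K(0)$, the Brunn–Minkowski inequality gives $V(K(1))^D\,V(K(-D))\le V(\mathcal C_j)^m$. Therefore
$$V(K(-D))\le V(\mathcal C_j)\left(1-\frac{Nv}{V(\mathcal C_j)}\right)^{-D}\le V(\mathcal C_j)+2DNv.$$
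Subtract the volume of $\mathcal C_j\subseteq K(-D)$.

(2) Assume $v_j(x)>0$, and let $i$ attain the maximum defining it. For some $k\ne j$, the set $Y=\{z\in Y_{ji}(x):H_x(z)\in\mathcal C_k\}$ has volume at least $v_j(x)/N$.

Put $p=cV(Y)/2$. The sets $Y$ and $H_x(Y)$ are disjoint, so $\mu$ dominates $p/2$ times the sum of their uniform laws. We can thus generate the stream so that each query is *marked* independently with probability $p$. A marked query is obtained from a uniform point $z\in Y$ and an independent fair sign $\sigma$. It equals $z$ if $\sigma=1$, and $H_x(z)$ if $\sigma=-1$.

Suppose that $j$ is plausible for $x$, and let $\ell$ be the form for the pair $(j,k)$. Since $\ell(x)\ge0$, the inequality $\ell(H_x(z))\le0$ implies $\ell(z)\le0$. So $\ell(\sigma z)\ge0$ for every marked query so far.

Wendel (1962) proved that $n\ge1$ i.i.d. points of $\mathbb R^m$ with an even density lie in a common closed linear halfspace with probability $\mathbb P(\mathrm{Bin}(n-1,\frac12)<m)$. These probabilities sum to $2m$, the mean waiting time for $m$ heads. For each $n\ge0$, the expected number of rounds preceded by exactly $n$ marked queries is $1/p$. The expected number of rounds in which $j$ is plausible is therefore at most $(2m+1)/p\le\zeta/v_j(x)$.

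(3) By convexity, $H_x$ maps $Y_{ji}(x)\cap\mathcal C'_j$ into $\mathcal C'_j\setminus\mathcal C_j$. Thus
$$V(Y_{ji}(x))\le V(\mathcal C_j\setminus\mathcal C_j')+4V(\mathcal C'_j\setminus\mathcal C_j)\le4\eta.\qquad∎$$

### A.2 Proof of Theorem 3.2

Throughout, $T$ is large and $W=\log\rho=L/J$. Every fixed power of $\lambda$ is $o(W)$. The true partition is consistent, so $F(\mathcal P^k)\le F(\mathcal C)\le\Phi_N$.

#### A.2.1 Caps, Probes and Zones

We use the classical Minkowski–Radon inequality. If $K$ is compact and convex, with dimension at most $m$ and centroid $z$, then
$$\max_K\phi\le(m+1)\phi(z)=a\,\phi(z)\quad\text{for every affine }\phi\text{ that is nonnegative on }K.\tag{5}$$
We first deduce that, for every flag,
$$\xi_0,\dots,\xi_D\ge0\ \text{ and }\ \sum_j\xi_jz_j\in\Omega\quad\Longrightarrow\quad\max_j\xi_j\le a.\tag{6}$$

On the cube, (5) shows that each $z_j$ has first coordinate at least $1/a$, which gives (6).

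On the sphere, let $v\in G_j$ be nonzero. Reflection in $v^\perp$ maps $G_j\cap\Omega\cap\{\langle\cdot,v\rangle<0\}$ into $G_j\cap\Omega$, because it adds a positive multiple of $v$ and preserves norms. Hence $\langle z_j,v\rangle\ge0$. In particular, the $z_j$ have pairwise nonnegative inner products. Applying (5) to $\langle z_j,\cdot\rangle$ gives $\|z_j\|_2\ge1/a$, and (6) follows.

In the coordinates $(\xi,w)$ that define $B(y)$, the volume element is $\delta\,\xi^D\,d\xi\,dw$. Membership in $\Omega$ holds for $\xi\le1/m$ by convexity, and it requires $\xi\le a$ by (6). Thus
$$V(B(y))\asymp\omega(y)\asymp V(\Pi(x))\qquad\text{for }x\in B(y).\tag{7}$$
For a probe of epoch $k$, the weight $\omega(y)$ is within a factor $e^{O(\lambda^2)}$ of the range in (3). So
$$\rho^{-k-o(1)}\le V(\Pi(x))\le\rho^{1-k+o(1)}.\tag{8}$$

**Lemma A.2.** *Let $A=P\cap\{\ell\le0\}$ be a cap of positive volume. There are a frame of $P$ and a point $u\in U_r$ such that $V(A)\le(2a^3)^mF(P)\,\omega(u)$, and $\ell<0$ on $B(y)$ whenever $y\ge u$ coordinatewise.*

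*Proof.* Scale $\ell$ so that $\min_P\ell=-1$, with the minimum attained at $x^*$. The set $A'=P\cap\{\ell\le-\frac12\}$ contains $(x^*+A)/2$. Hence some flag cone $\Delta$ satisfies
$$V(A'\cap\Delta)\ge2^{-m}V(A)/F(P).$$
For this flag, let $b_j=\max_{G_j\cap\Omega}(1+\ell)$. Then $1\le b_0\le\dots\le b_D$, and (5) gives
$$b_j/a\le1+\ell(z_j)\le b_j.$$

Let $x=\sum_j\xi_jz_j\in A'\cap\Delta$. By (6), $\sum_j\xi_j\le a^2$. This has two consequences.

- Some index $r$ satisfies $\ell(z_r)\le-1/(2a^2)$. Fix such an $r$, and note that $b_r\le a$.
- We have $\sum_j\xi_j(1+\ell(z_j))\le a^2$, so $\xi_j\le a^3/b_j$ for all $j$. Hence $V(A'\cap\Delta)\le a^{3m}\delta/\prod_jb_j$.

Use the frame with index $r$. Let $u$ list the numbers $\max\{0,\log(b_j/a)\}$ for $j\ne r$, in order. The list is nondecreasing, and it starts with $0$ if $r\ge1$. So $u\in U_r$. Also $e^{|u|}\le\prod_jb_j$, which gives the volume bound.

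Finally, $\ell(e_j)\le ae^{u_j}$ for $j\ge1$. If $0<w_j<e^{-u_j}/(2a^4)$ for all $j$, then
$$\ell\Big(e_0+\sum_jw_je_j\Big)\le-\frac1{2a^2}+\frac{D}{2a^3}<0.\qquad∎$$

**Lemma A.3.** *Let $x$ lie in a probe of $P$ and in a cap $A$ of $P$. Then*
$$\Sigma(x)\subseteq2(A-A)\qquad\text{and}\qquad A\subseteq\frac{2^{m+1}V(A)}{V(\Pi(x))}\,\Sigma(x).$$

*Proof.* The parallelepiped $\Pi=\Pi(x)$ lies in $P$. Its center $o$ is a positive multiple of $x$, so $o\in A$. Of any two points $o\pm v$ of $\Pi$, at least one lies in $A$. This gives $V(A\cap\Pi)\ge V(\Pi)/2$ and $\Sigma(x)=2(\Pi-o)\subseteq2(A-A)$.

Let $z\in A$ be nonzero, and let $g$ be the least number with $z\in g\Sigma(x)$. Since $A$ is convex and contains $0$, it contains the sets
$$\tfrac12(A\cap\Pi)+\tfrac{i}{2g}z,\qquad i=0,\dots,\lfloor g\rfloor.$$
They have disjoint interiors, because $z/g$ is on the boundary of $\Pi-\Pi$. Hence $V(A)\ge g\,2^{-m-1}V(\Pi)$. ∎

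#### A.2.2 Accuracy of the Fitted Partitions

Call an epoch *probing* if step 3 is executed in it. Let $\mathcal H_k$ be the event that any two partitions consistent at the start of epoch $k$ are at distance at most $\eta_k$. This event is determined by the earlier rounds.

Consider a probing epoch $k$ and a partition $\mathcal C'$ that is consistent at its start. Let $i$ be a label of $\mathcal P^k$ and let $j\ne i$ be a label of $\mathcal C'$. Choose a nonzero form $\ell$ that is nonpositive on $\mathcal C'_j$ and, if $\mathcal C'$ uses $i$, nonnegative on $\mathcal C'_i$. Define the *error cap*
$$A_{ij}=P_i\cap\{\ell\le0\}\supseteq P_i\cap\mathcal C_j'.$$
Almost every point of $A_{ij}$ has a label other than $i$ in $\mathcal C'$. So $V(A_{ij})\le\eta_k$ on $\mathcal H_k$.

**Lemma A.4.** *On $\mathcal H_k$, either $V(A_{ij})=O(\rho^{-k})$, or $A_{ij}$ contains a probe $B$ with the following properties.*

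1. *$V(A_{ij})=O(e^\Lambda V(B))$.*
2. *If $\mathcal C'$ is still consistent after the first query of the epoch that falls in $B$, then $A_{ij}$ lies in an open zone for the rest of the epoch.*

*Proof.* Assume $V(A_{ij})>0$, and take $u$ from Lemma A.2. If $\omega(u)<\rho^{-k}$, the first alternative holds. Otherwise $u$ belongs to (3), because $B(u)\subseteq A_{ij}$ and (7) give $\omega(u)=O(\eta_k)$. So there is a probe $B=B(y)$ with $y\in u+\Lambda S$. By Lemma A.2 and (7), it lies in $A_{ij}\cap\{\ell<0\}$ and has property 1.

Let $x'$ be the first query in $B$. It is sent to the expert, who returns some label $j'$. Since $\ell(x')<0$ and $\mathcal C'$ is consistent, $j'\ne i$. After this round, a zone $Z_{ij'}=Z(x)$ is therefore open, possibly with $x=x'$.

Both $x$ and $x'$ lie in $P_i\cap\mathcal C'_{j'}\subseteq A_{ij'}$, and $x'$ also lies in $A_{ij}$. By Lemma A.3 and (8), for some $g=\rho^{1+o(1)}$,
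$$A_{ij}\subseteq g\,\Sigma(x')\subseteq2g\,(A_{ij'}-A_{ij'})\subseteq4g^2\,\Sigma(x)\subseteq\rho^3\,\Sigma(x).$$
For each nonzero $z\in A_{ij}$, the point $z/\|z\|_1$ also lies in $A_{ij}$. Hence $A_{ij}\subseteq Z(x)$. ∎

Let $\mathcal G$ be the following event: for every $k\le J$, each half of epoch $k$ has a query in the interior of every convex subset of $\Omega$ of volume at least $L^2/n_k$. Here we extend the stream beyond round $T$ if needed. By Lemma B.1, $\mathbb P(\mathcal G^c)\le1/T$.

**Lemma A.5.** *On $\mathcal G$, the event $\mathcal H_k$ holds for each $k\ge2$ such that no switch occurs before epoch $k$.*

*Proof.* Every query handled by the CAL rule or the CHC rule lies in the cell of its true label in all partitions that are consistent afterwards. The same holds for every query sent to the expert. If $\mathcal C'$ and $\mathcal C''$ are two such partitions and $i\neq j$, these queries therefore avoid the interior of $\mathcal C'_i\cap\mathcal C''_j$. After epoch 1, this gives $\operatorname{dist}(\mathcal C',\mathcal C'')\le N^2L^2/n_1\le\eta_2$.

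Now assume that $\mathcal H_k$ holds and that epoch $k$ is probing. Let $\mathcal C'$ and $\mathcal C''$ be consistent at its end. Let $\mathcal Z$ be the union of the zones that are open at its midpoint.

Every probe of volume at least $L^2/n_k$ is hit in the first half. By Lemma A.4, each error cap of $\mathcal C'$ or $\mathcal C''$ either lies in $\mathcal Z$ or has volume $O(e^\Lambda L^2\rho^{-k})$. Outside $\mathcal Z$, both partitions thus agree with $\mathcal P^k$ except on a set of volume $O(L^{\kappa+2}\rho^{-k})$.

The set $\mathcal Z$ is a union of at most $2^mN^2$ convex sets $Y$, because the intersection of a zone with an orthant is convex. For $i\ne j$, no query of the second half lies in the interior of $Y\cap\mathcal C'_i\cap\mathcal C''_j$. This set therefore has volume at most $L^2/n_k$.

In total, $\operatorname{dist}(\mathcal C',\mathcal C'')=O(L^{\kappa+2}\rho^{-k})$, with a constant independent of $k$. This is at most $\eta_{k+1}$ for large $T$. ∎

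#### A.2.3 Bounding Mistakes and Expert Calls

*Proof of Theorem 3.2(a).*

**Mistakes.** Mistakes occur only in probing epochs, inside an error cap of the true partition and outside all open zones. Condition on the start of such an epoch, and suppose that $\mathcal H_k$ holds.

A cap of volume $O(\rho^{-k})$ receives $O(1)$ queries in expectation. Any other error cap $A$ causes no mistakes once its probe $B$ has been hit. The expected number of queries in $A$ up to that hit is at most $\mu(A)/\mu(B)=O(e^\Lambda)$. By Lemma A.5,
$$\mathbb E[M_T]\le O(Je^\Lambda)+T\,\mathbb P(\mathcal G^c)=O(L^\kappa/\lambda^{D+1}).$$

**Calls in probes.** Each probe causes at most one call. Put $h=\lambda\Lambda$. In (3), $|u|$ ranges over an interval of length $W+O(\lambda)$ whose upper end is at most $kW+O(1)$.

Consider a frame with $r=0$. Translating its kept cubes by $h(1,3,\dots,2D-1)$ moves them into $U_0$. The set $\{u\in U_0:|u|\le s\}$ has Lebesgue volume $s^D/(D!)^2$. So the kept cubes have total volume at most
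$$\frac D{(D!)^2}(kW+O(h))^{D-1}(W+O(h))=(1+o(1))\frac{Dk^{D-1}W^D}{(D!)^2}.$$
For a frame with $r\ge1$, the kept cubes lie in $\{u_1\le h\}$. Their total volume is $O(h(kW)^{D-2}W)=o(k^{D-1}W^D)$.

By (2), there are $(1+o(1))\vartheta_DD!/\Lambda^D$ probes per unit volume. Since $\Lambda\sim\kappa\lambda$ and $W=L/J$, the number of probes in epoch $k$ is at most
$$(1+o(1))\,F(\mathcal P^k)\,\psi_\kappa(T)\,\frac{Dk^{D-1}}{J^D}.\tag{9}$$
These numbers sum to at most $(F(\mathcal C)+o(1))\psi_\kappa(T)$. We now show that all other calls number $o(\psi_\kappa(T))$ in expectation.

**Calls in zones and in epoch 1.** A zone $Z=Z(x)$ lies in $m\rho^3\Sigma(x)$. By (8), $n_kV(Z)\le\rho^{O(1)}$. Split $Z$ by orthants and true cells. This gives $O(1)$ pieces, each cut from $\Omega$ by $O(1)$ linear halfspaces.

After the zone opens, each query in it ends its round inside the hull of its label. So the CHC rule calls the expert in a piece only if the query is outside the cone of the queries seen in that piece since the opening. The opening is a stopping time, and Lemma B.2 bounds the expected number of these calls by $O(W^D)$.

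In epoch 1, the CAL rule makes no call in the interior of the cone of the earlier queries of a true cell. The same lemma bounds its expected number of calls by $O(W^D)$.

Each epoch has at most $N^2$ zones. The total is therefore
$$O(JW^D)=O\big(L^D/\lambda^{3(D-1)}\big)=o(\psi_\kappa(T)),$$
because $3(D-1)>D$.

**Calls after a switch.** Condition on a switch at epoch $k$, with $\mathcal H_k$ holding. Then $\mathcal C$ is complete and $V(\mathcal C_j)\ge(L-1)\eta_k$ for all $j$. In the notation of Appendix A.1, this gives $4\eta_k\le\bar v_j$.

Suppose that $j$ is later admissible for $x$, with witness $\mathcal C'$. Lemma A.1(3) gives $v_j(x)\le\bar v_j$. The forms separating the cells of $\mathcal C'$ show that $j$ is also plausible for $x$ with respect to the queries since the switch. By Lemma A.1(2) and (4), the expected number of further calls is $O(L)$.

A switch at which $\mathcal H_k$ fails has probability at most $1/T$, so it contributes at most one call in expectation. ∎

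*Proof of Theorem 3.2(b).* For large $T$, every true cell has volume at least $(L+1)\eta_2$. On $\mathcal G$, PHC then switches at epoch 2, so it uses the CAL rule throughout. An admissible label is plausible, so on $\mathcal G$ PHC makes no more calls than SC. The event $\mathcal G^c$ adds $O(1)$ to the regret. Now apply Theorem 3.1. ∎

### A.3 Proofs of Section 3.3

*Proof of Theorem 3.3.* In this proof, constants may also depend on $\mathcal C$ and on a fixed $\epsilon>0$. We redefine $\Lambda=(\kappa+2\epsilon)\lambda$.

**Logarithmic coordinates.** Fix a cell $P$ of $\mathcal C$ and a flag $G_0\subset\dots\subset G_D$, and put $G_{-1}=\{0\}$. For $0\le j\le D$, choose a linear form $\phi_j$ that is nonnegative on $G_D$ and whose zero set in $G_D$ is $G_{j-1}$.

We have $\phi_j(z_k)=0$ for $k<j$, and $\phi_j(z_j)>0$. Inverting this triangular system shows that the coefficient of $z_k$ in a vector $x$ is $\sum_{j\ge k}t_{kj}\phi_j(x)$, with $t_{kk}>0$.

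Where all the $\phi_j$ are positive, put $y_j(x)=\log(\phi_0(x)/\phi_j(x))$. Thus $y_0=0$, and we write $y=(y_1,\dots,y_D)$. If consecutive $y_j$ are far apart, the diagonal term dominates each coefficient. So there is a constant $g_0$ such that
$$y_j(x)-y_{j-1}(x)\ge g_0\text{ for all }j\ge1\quad\Longrightarrow\quad x\text{ is interior to the flag cone}.\tag{10}$$

In the coordinates $(\phi_0,y)$, the volume element is proportional to $\phi_0^De^{-|y|}\,d\phi_0\,dy$. The form $\phi_0$ is bounded on $P$, and the points of $G_D$ with small enough $\phi_0$ lie in $P$. Hence, for measurable $Y\subseteq\mathbb R_+^D$,
$$\mu\{x\in P:y(x)\in Y\}=O\Big(\int_Ye^{-|y|}dy\Big).\tag{11}$$
A matching lower bound holds if all points of $Y$ have the gaps required in (10).

**Hidden cells.** With the convention $u_0=0$, let
$$U^*=\{u\in\mathbb R^D:\ u_j-u_{j-1}\ge2\Lambda\text{ for all }j\ge1,\ \ |u|\le L-\Lambda\}.$$
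For $u\in U^*$, define
$$A_u=P\cap\Big\{\sum_{j\ge1}e^{u_j}\phi_j\le\phi_0\Big\},\qquad\tau_u=\lfloor L^{\kappa+\epsilon}e^{|u|}\rfloor\le T.$$
Up to null sets, $A_u$ lies in $\{y\ge u\}$. It contains the points of $P$ with $y-u\in[\log D,1+\log D]^D$. Thus $\mu(A_u)\asymp e^{-|u|}=o(1)$. Giving $A_u$ an unused label therefore produces a partition $\mathcal C^u\in\mathfrak P_N$.

Let $X_u$ count the queries in $A_u$ up to round $\tau_u$. It is binomial, with mean of order $L^{\kappa+\epsilon}$. Let $E_u$ be the event that, in the run on $\mathcal C$, none of these queries is sent to the expert.

Run the algorithm on $\mathcal C$ and on $\mathcal C^u$ with the same queries and the same internal randomness. On $E_u$, the two runs coincide up to round $\tau_u$. Each of the $X_u$ queries is then a mistake in at least one of them. By the inequalities of Chebyshev and Markov,
$$\mathbb P(E_u)\le\frac4{\mathbb EX_u}+\frac{4\sup_{\mathfrak P_N}\mathbb E[M_T]}{\mathbb EX_u}=O(L^{-\epsilon/2}).$$

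By (11), the probability that one of these queries has $|y|>|u|+\Lambda$ is
$$O\big(\tau_ue^{-|u|}\Lambda^{D-1}e^{-\Lambda}\big)=O(L^{-\epsilon/2}).$$

Say that $u$ is *served* if the run on $\mathcal C$ calls the expert at some $x\in P$ with $y(x)\in u+\Lambda S$. We have shown that each $u\in U^*$ is served with probability $1-O(L^{-\epsilon/2})$, uniformly in $u$.

**Counting the calls.** Let $h=\lceil\lambda\Lambda\rceil$. Consider cubes of side $h$ with integer vertices, placed on a grid of spacing $h+\lceil2\Lambda\rceil$. The set $U^*$ is a homothetic copy of $\{u\in U_0:|u|\le1\}$ with ratio $L-O(\Lambda)$. It therefore contains
$$(1-o(1))\frac{L^D}{(D!)^2h^D}$$
of these cubes.

Each such cube $Q$ has $\lambda^{O(1)}$ integer points. By a union bound, all of them are served with probability $1-o(1)$. On this event, round any $v\in Q$ up to an integer point of $Q$. A call $x$ serving that point satisfies $v\in y(x)-(\Lambda+D)S$. These translates thus cover $Q$. By (2), the number of calls serving points of $Q$ is at least
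$$\nu\Big(\frac h{\Lambda+D}\Big)\ge\vartheta_DD!\Big(\frac h{\Lambda+D}\Big)^D.$$

No call is counted twice. For a fixed flag, the sets $Q+\Lambda S$ are disjoint. A counted call also has $y_j-y_{j-1}\ge\Lambda$ for all $j$. By (10), it is interior to its flag cone, so it is not counted for another flag or another cell.

Summing expectations over cubes and flags gives
$$\mathbb E[C_T]\ge(1-o(1))\,F(\mathcal C)\,\frac{\vartheta_D}{D!}\Big(\frac L{(\kappa+2\epsilon)\lambda}\Big)^D.$$
Let $\epsilon\to0$. ∎

*Proof of Corollary 3.4.* (a) The upper bound is Theorem 3.2(a) with $\kappa=D$. Consequently, an algorithm whose worst-case regret is at most $R^\star_N(T)+1$ makes $O(L^D)$ expected mistakes on every partition. Apply Theorem 3.3 to a partition in $\mathfrak P_{N-1}$ with $\Phi_{N-1}$ flags.

(b) The cube has $\Phi_1=2^dd!$ flags, so (a) gives the lower bound. For the upper bound, we show that PHC($d$) makes at most $(\Phi_1+o(1))\psi_d(T)$ probe calls in expectation. All its other costs are $o(\psi_d(T))$ by Appendix A.2.3.

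If $\mathcal C$ has one cell, this follows from (9). Otherwise, let $v$ be the volume of its smaller cell. There are three kinds of epochs $k\ge2$.

- Suppose $v\le\rho^{-k}$. The smaller cell receives a query before epoch $k$ with probability $O(1/\rho)$. If it receives none, a one-cell partition is consistent, so $F(\mathcal P^k)\le\Phi_1$.
- Suppose $v\ge\rho^{2-k}$. Then $v\ge(L+1)\eta_k$. On $\mathcal G$, a switch occurs at or before epoch $k$, so this epoch has no probes.
- At most two epochs remain. By (9), each has $O(\psi_d(T)/J)$ probes.

Summing (9) proves the claim, uniformly in $\mathcal C$.

(c) The upper bounds carry over. For the lower bound, apply the proof of Theorem 3.3 to the one-cell partition $\mathcal C$, with $\phi_0$ equal to $1$ on the cube. That proof uses only $\mathcal C$ and the partitions $\mathcal C^u$.

By symmetry, place the vertex of the flag at the origin. Then $A_u=\{q\in\mathcal I^d:\langle w,q\rangle\le1\}$, where all $w_j\ge2$ for large $T$. So $\mathcal C^u$ is the Voronoi tessellation with seeds $0$ and $s=2w/\|w\|_2^2\in\mathcal I^d$.

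Add the seeds $\theta s,2\theta s,\dots,(N-2)\theta s$, and let $\theta\to0$. With suitable labels, the tessellations converge to $\mathcal C^u$ in $\operatorname{dist}$. Likewise, the tessellations with seeds $0,\theta s,\dots,(N-1)\theta s$ converge to $\mathcal C$.

For fixed $T$, the regret is continuous in $\operatorname{dist}$, because coupled runs on two partitions differ with probability at most $CT\operatorname{dist}$. The worst-case Voronoi regret thus bounds the regret on $\mathcal C$ and on every $\mathcal C^u$. As in (a), it is at least $(\beta-\alpha)(\Phi_1-o(1))\psi_d(T)$. ∎

## B SAMPLING TOOLS

**Lemma B.1.** *Let $T$ be large and $n\le2T$. With probability at least $1-T^{-2}$, a sample of $n$ queries meets the interior of every convex subset of $\Omega$ of volume at least $L^2/n$.*

*Proof.* A convex body in $\mathbb R^m$ lies in a translate of $-m$ times its largest inscribed simplex. It therefore suffices to hit every open simplex of probability at least $\varepsilon=cm^{-m}L^2/n$.

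Open simplices in $\mathbb R^m$ have finite VC dimension $v$. When $\varepsilon n\ge8$, the $\varepsilon$-net theorem (Blumer et al., 1989) bounds the probability of missing one of them by $2(2n+1)^v2^{-\varepsilon n/2}$. This is at most $T^{-2}$ for large $T$. ∎

The next lemma is a crude but uniform version of the random polytope estimate behind (1).

**Lemma B.2.** *Let $Y$ be the intersection of $\Omega$ with $O(1)$ closed linear halfspaces. Call a query new if it lies in $Y$ but not in the interior of the cone generated by the earlier queries in $Y$. Among $n$ queries, the expected number of new ones is $O(\log^D(2+nV(Y)))$.*

*Proof.* Split the cone of $Y$ by orthants, and triangulate it into $O(1)$ simplicial cones. A query that is new for $Y$ is new for its piece, so it suffices to treat one piece. Let $v$ be its volume.

Represent a query $x$ in the piece by the barycentric coordinates $p=(p_0,\dots,p_D)$ of $x/\|x\|_1$. Since $1\le\|q\|_1\le m$ on $\mathcal E$, a query falls in the piece with $p$ in a given set with probability of order $v$ times the Lebesgue measure of that set.

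By symmetry, suppose that $p_0$ is the largest coordinate. Consider the $2^D$ axis-parallel boxes with a corner at $(p_1,\dots,p_D)$ and side lengths $p_j/D$. They lie in the simplex, and each has probability of order $v\prod_{j\ge1}p_j$. Once all their interiors have been hit, a query at $p$ is not new. The expected number of rounds until then is $O(1/(v\prod_{j\ge1}p_j))$.

The expected number of new queries is thus at most a constant times
$$\int_{[0,1]^D}\min\Big\{nv,\frac1{p_1\cdots p_D}\Big\}\,dp=\int_0^\infty\min\{nve^{-s},1\}\,\frac{s^{D-1}}{(D-1)!}\,ds=O(\log^D(2+nv)).\qquad∎$$
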